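# Private Memory and Planning Complexity of Logically Constrained Multi-Agent Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of agents may have to maximize a reward while satisfying a finite linear temporal logic (LTL$_f$) specification with high probability. When actions are public and local states are private, a conjunction of local and shared specifications is known to let each agent discard its private history. We determine what an agent must remember under every other specification, for any number of agents. Over a horizon $H$, optimal control needs either $\Theta(H^k)$ private memory states, for a computable integer $k$, or $2^{\Theta(H)}$ states. For $\epsilon$-optimal control, $\mathrm{poly}(H,1/\epsilon)$ states suffice if and only if the automaton of the specification avoids an explicit pattern. The same two criteria settle the complexity of planning: for each fixed specification, the exact and the approximate problem are each PSPACE-complete or NEXP-complete, and it is decidable which.

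## I. Introduction

Autonomous agents that work as a team rarely observe the same things, yet their requirements often concern the team as a whole. A single agent handles a temporal logic requirement by tracking the state of an automaton. In a team, this state may depend on events that different agents observed privately, so that nobody can track it.

Kalagarla et al. [1] study reward maximization under an LTL$_f$ constraint for teams with public actions and private local states. They show that, for a conjunction of local and shared specifications, each agent can replace its private past by the state of its own automaton [1, Lemma 3]. They also note that their product construction for general specifications gives no such reduction. This suggests a question: *which specifications admit a reduction of private information, and what is the cost of those that do not?*

Consider two warehouse robots. Only the first observes an event $a$, and only the second observes an event $b$. We may require that every $a$ be answered by a $b$, written $\mathbf G(a\to\mathbf Fb)$; that the events always coincide, $\mathbf G(a\leftrightarrow b)$; or that they never coincide, $\mathbf G\neg(a\wedge b)$. All three have tiny automata, but they behave differently. Under the first, each robot needs to remember one time stamp. Under the second, optimal control needs exponentially many memory states, while near-optimal control needs only polynomially many. Under the third, exponentially many are needed even at constant accuracy.

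In this paper, we classify all specifications. Our contributions are the following. (i) We determine, up to a constant factor, the private memory that each agent needs for optimal control (Theorem 1). In particular, we characterize the specifications that admit a horizon-independent reduction. They include some that are not Boolean combinations of local and shared specifications. (ii) We characterize when near-optimal control is possible with polynomial memory (Theorem 2). (iii) We prove PSPACE versus NEXP dichotomies for exact and approximate planning (Theorem 3). (iv) We apply the classification to several common tasks.

## II. Related Work

Mahajan [2] proved that, under control sharing with additive rewards, local histories are conditionally independent given the common information and past local states can be dropped. The reduction in [1] rests on this result, and our upper bounds extend its person-by-person argument. Such reductions keep the common information approach [3] manageable. Sufficient conditions for compressing private information, exactly or approximately, are given in [4], [5]. We identify the smallest compression possible under a temporal constraint.

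Later work on logically constrained teams treats conjunctions of local specifications [6], or develops synthesis methods for coupled ones [7], [8]. Decentralized planning is NEXP-complete in general [9], and special cases have been classified by their transition, observation and reward structure [10], [11]. We are not aware of an earlier classification by the specification.

In automata theory, it is decidable whether a synchronous relation is a Boolean combination of properties of its components [12]. That condition turns out to be too strong for our purpose. The communication complexity of regular languages, with the letters split between two players, is classified in [13].

We borrow several tools. The growth rates in Theorem 1 come from the theory of ambiguous automata [14]. The use of covers for upper bounds and of the index function for lower bounds follows one-way communication complexity [15]. Lemma 2 uses the classical induction on the ideals of a finite monoid [16]. Our reductions use quadratic scoring [17], the hidden clause of [18], hitting sets [19], and interactive and probabilistically checkable proofs [20]–[22].

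## III. Preliminaries

The number of agents $N\ge2$ and the specification $\varphi$ are fixed throughout, and all implied constants may depend on them. We write $[n]=\{1,\dots,n\}$.

### A. Labeled Multi-Agent Systems

*1) Model.* We use the model of [1, Section VI]. There is a shared state $S_t$, a local state $S^i_t$ for each agent $i$, and a joint action $U_t=(U^1_t,\dots,U^N_t)$, all in finite sets. The law of $S_{t+1}$ depends on $(t,S_t,U_t)$, and that of $S^i_{t+1}$ on $(t,S_t,S^i_t,U_t)$. The reward at time $t$ may depend on all current states and actions. The run ends at the first time $T$ at which $S_t$ is terminal or $t=H$.

As in [2], we assume the following.

**Assumption 1.** The initial local states are independent given $S_0$. The transition noises are independent of each other and of the initial states.

Each atomic proposition is shared or belongs to one agent. The alphabet is therefore a product $\Sigma=\Sigma^0\times\Sigma^1\times\dots\times\Sigma^N$, with labels $L^0(S_t)\in\Sigma^0$ and $L^i(S_t,S^i_t)\in\Sigma^i$.

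*2) Pure and Mixed Policies.* The common information is $C_t=(S_{0:t},U_{0:t-1})$. Under a pure policy, $U^i_t$ is a function of $(C_t,S^i_{0:t})$. A mixed policy $\mu$ draws a pure team policy at the start, using shared randomness. We write $R(\mu)$ for its expected total reward, and $P(\mu)$ for the probability that the labels at times $0,\dots,T$ satisfy $\varphi$.

### B. Specifications and Automata

The formula $\varphi$ has the usual LTL$_f$ semantics [23]. Let $Q$ be the state set of its minimal deterministic finite automaton (DFA), with initial state $q_0$ and accepting set $F$. We write $qv$ for the state reached from $q$ on the word $v$. Since LTL$_f$ languages are star-free [23], this DFA is counter-free [16]. In particular, $q\sigma^n=q\sigma^{n+1}$ for every letter $\sigma$ and $n\ge|Q|$.

## IV. Problem Formulation and Solution Strategy

The team solves

$$\max_\mu\ R(\mu)\quad\text{s.t.}\quad P(\mu)\ge1-\delta.\tag{MP}$$

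If (MP) is feasible with value $R^*$, we call $\mu$ *$\epsilon$-optimal* when $R(\mu)\ge R^*-\epsilon$ and $P(\mu)\ge1-\delta-\epsilon$.

Agent $i$ has *memory $m$* in a pure policy if its actions can be written as

$$U^i_t=\pi_t(M_t,S^i_t,C_t),\qquad M_{t+1}=\zeta_t(M_t,S^i_t,C_t)\in[m],\qquad M_0=1.$$

It has memory $m$ in a mixed policy if this holds in every pure component. As in [1], the current local state and the common information are free.

Let $m_i(H,\epsilon)$ be the least $m$ such that every feasible instance with horizon bound $H$ has an $\epsilon$-optimal policy in which agent $i$ has memory $m$. Our aim is to determine its growth.

### A. Profiles

The DFA may have a state that accepts every continuation and a state that rejects every continuation. If it has both, we merge them into one sink, because no decision can affect the outcome from either. Let $\hat Q$ be the resulting state set. Transitions are well defined on $\hat Q$.

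Fix an agent $i$. We write a word over $\Sigma$ as $(g,x,y)$, where $g$ lists the shared labels, $x$ the labels of agent $i$, and $y$ those of all other agents. Let $q(g,x,y)\in\hat Q$ be the state it reaches. The *profile* of $x$ given $g$ is the map

$$y\mapsto q(g,x,y).$$

Let $W_i(H)$ be the largest number of distinct profiles given a single word $g$ of length at most $H$. The profile of $x\sigma$ is determined by the profile of $x$ and the letter $\sigma$, so

$$W_i(H+1)\le|\Sigma^i|\,W_i(H).\tag{1}$$

### B. Policy Space Reduction

Given $g$ and a distribution $\nu$ on $y$, an *$\eta$-cover* is a set of words such that every profile agrees with the profile of one of them outside a set of $\nu$-probability at most $\eta$.

**Lemma 1 (Policy Space Reduction).** *Suppose each agent $i$ has an $\eta$-cover of size at most $n_i$ for every $g$ of length at most $H+1$ and every $\nu$. Then for every mixed policy $\mu$ there is a mixed policy $\mu'$ in which each agent $i$ has memory $n_i$, and*

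$$R(\mu')=R(\mu),\qquad|P(\mu')-P(\mu)|\le2N(H+1)\eta.$$

All proofs are given in the appendices.

## V. Private Memory of Optimal and Near-Optimal Policies

Lemma 1 with $\eta=0$ shows that it is enough to remember the profile. In the worst case, it is also necessary.

**Theorem 1 (Optimal Policies).** *For every agent $i$,*

$$m_i(H,0)=\Theta(W_i(H)).$$

*This quantity is either $\Theta(H^{k_i})$ for an integer $k_i\ge0$, or $2^{\Theta(H)}$. The case and the exponent $k_i$ are computable from $\varphi$.*

Thus a horizon-independent reduction holds for agent $i$ exactly when $k_i=0$.

Near-optimal policies obey a different criterion. Let $\mathbb M$ be the monoid of maps $\hat Q\to\hat Q$ induced by words, composed from left to right. Let $h(g,x,y)\in\mathbb M$ be the map induced by $(g,x,y)$.

A *lookup pattern* for agent $i$ consists of words $g,x^0,x^1,y^-,y^*,y^+$ of equal length and idempotents $e,f\in\mathbb M$ such that

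$$\begin{aligned}
&h(g,x^0,y^-)=h(g,x^1,y^-)=e,\\
&h(g,x^0,y^+)=h(g,x^1,y^+)=f,\\
&e\,h(g,x^0,y^*)\,f\ne e\,h(g,x^1,y^*)\,f.
\end{aligned}\tag{2}$$

With such a pattern, the labels of agent $i$ can spell a bit string in blocks $x^0,x^1$. The other agents' word $y^-\cdots y^-y^*y^+\cdots y^+$ then selects one bit, which the automaton retains. The existence of a pattern is decidable, because the possible six-tuples of values of $h$ in (2) form the submonoid of $\mathbb M^6$ generated by single letters.

The next lemma is the main combinatorial step. Without a pattern, few profiles can be told apart on a small sample.

**Lemma 2.** *If agent $i$ has no lookup pattern, there is a constant $C$ with the following property. For every $g$ of length $t\ge1$ and every nonempty set $Y$ of words $y$ of that length, the vector $(h(g,x,y))_{y\in Y}$ takes at most $(2t|Y|)^C$ values as $x$ varies.*

**Theorem 2 (Near-Optimal Policies).**

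*(a) If agent $i$ has no lookup pattern, then $m_i(H,\epsilon)\le\mathrm{poly}(H,1/\epsilon)$.*

*(b) If agent $i$ has a lookup pattern, then $m_i(H,\epsilon)=2^{\Theta(H)}$ for $\epsilon\le H^{2-N}/32$.*

For two agents, part (b) holds at the constant accuracy $1/32$.

**Remark 1.** One policy attains the upper bounds of all agents simultaneously, with no loss of reward. The lower bounds use rewards bounded by an absolute constant. The lower bound in Theorem 1 uses a random horizon, while those in Theorems 2 and 3 use a deterministic one. The systems in all lower bounds depend on $H$.

## VI. Complexity of Planning

An instance consists of a system, given by rational tables for $t=0,\dots,H$, and rationals $\rho,\delta$.

- $\mathrm{Plan}(\varphi)$ asks whether some mixed policy has $R\ge\rho$ and $P\ge1-\delta$.
- $\mathrm{GapPlan}(\varphi)$ also receives $1/\epsilon$ in unary. It asks to distinguish that case from the case in which no mixed policy has $R\ge\rho-\epsilon$ and $P\ge1-\delta-\epsilon$.

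The second problem corresponds to the approximate optimality and feasibility guarantees of [1].

**Theorem 3 (Dichotomies).**

*(a) $\mathrm{Plan}(\varphi)$ is PSPACE-complete if every $W_i$ grows polynomially, and NEXP-complete otherwise.*

*(b) $\mathrm{GapPlan}(\varphi)$ is PSPACE-complete if no agent has a lookup pattern, and NEXP-complete otherwise.*

The hardness proof has to work with independent private information and public actions. It uses the constraint to bind one agent to a long random string that no state of the system stores.

## VII. Examples

Table I classifies several two-agent tasks. Propositions $a,a_j$ belong to agent 1, propositions $b,b_j$ belong to agent 2, and $c$ is shared. All complexity entries denote completeness.

**Table I.** Memory of agent 1 and complexity of planning.

| Specification | $m_1(H,0)$ | Pattern | Plan | GapPlan |
|---|---|---|---|---|
| Boolean combination of local and shared formulas | $\Theta(1)$ | no | PSPACE | PSPACE |
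| $\neg b\,\mathbf U\,a$ | $\Theta(1)$ | no | PSPACE | PSPACE |
| $\mathbf G(a\to\mathbf Fb)$ | $\Theta(H)$ | no | PSPACE | PSPACE |
| $\mathbf Fc\wedge\bigwedge_{j=1}^k(\neg b_j\mathbf Ua_j)$ | $\Theta(H^k)$ | no | PSPACE | PSPACE |
| $\mathbf G(a\leftrightarrow b)$ | $2^{\Theta(H)}$ | no | NEXP | PSPACE |
| $\mathbf G\neg(a\wedge b)$ | $2^{\Theta(H)}$ | yes | NEXP | NEXP |

### A. Local and Ordered Tasks

In the first row, the states of an agent's local automata determine its profile. This is the situation of [1, Lemma 3].

For $\neg b\,\mathbf U\,a$, the set $\hat Q$ consists of a waiting state and the sink, and each agent has two profiles. This formula is not of the first type. It compares the first times of $a$ and $b$, and so distinguishes unboundedly many words of each agent.

In the fourth row, the first times of an agent's $k$ propositions determine its profile. If $c$ has not occurred, different tuples of first times give different profiles. Hence every exponent $k$ occurs.

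### B. Reactive Task

Under $\mathbf G(a\to\mathbf Fb)$, a request is pending exactly when some $a$ occurs after the last $b$. An agent's profile is equivalent to the last time of its own proposition, which gives $t+1$ profiles at length $t$.

### C. Synchronization and Collision Avoidance

Under $\mathbf G(a\leftrightarrow b)$, all $2^t$ words have different profiles. There is no pattern: if $x^0\ne x^1$, one of them disagrees with $y^-$, so $e$ maps every state to the sink.

Under $\mathbf G\neg(a\wedge b)$, the letters $x^1=\{a\}$, $y^*=\{b\}$ and $x^0=y^-=y^+=\emptyset$ form a pattern. The collision avoidance experiment of [1] escapes this case because its agents know each other's locations, which makes collision a shared proposition.

## VIII. Conclusions

We determined how an LTL$_f$ constraint governs the private memory and the planning complexity of a control-sharing team. The number of profiles decides the exact problem, and lookup patterns decide the approximate one. Our results concern a fixed formula and a fixed number of agents. The exponent in Lemma 2 comes from Ramsey's theorem, and we have not tried to optimize it.

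## Appendix A: Proof of Lemma 1

Fix reals $\alpha,\beta$ and pure policies for all agents except $i$. We first show that agent $i$ has a policy of memory $n_i$ within $2|\beta|(H+1)\eta$ of a best response for $\alpha R+\beta P$.

By Assumption 1, the joint probability of a common history $c$ and the local histories has the form

$$f_0(c)\prod_{j=1}^Nf_j(c,s^j_{0:t}).\tag{3}$$

Here $f_j$ collects the local transition probabilities of agent $j$ and the indicators that its policy produces its recorded actions. Given $c$, the local histories are therefore independent. The law $\nu_c$ of the other agents' histories depends on neither the history nor the policy of agent $i$.

Agent $i$ thus faces a Markov decision process with state $(c,s,x)$, where $s$ is its local state and $x$ lists its labels up to and including the current time $t$. The word $x$ enters only the terminal payoff, so the process is defined for every $x$ of length $t+1$. A *continuation* is a rule that chooses the remaining actions from subsequent observations. Its *regret* at $(c,s,x)$ is the optimal value minus its own value.

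Suppose the profiles of $x$ and $x'$ agree outside a set of $\nu_c$-probability at most $\eta$. Run one continuation from $(c,s,x)$ and from $(c,s,x')$ with the same noise. The rewards and future labels coincide. When the profiles agree at $y$, the two DFA states are equal or are the two sinks, so the difference in acceptance depends on $y$ alone. Hence the difference of the two values is within $|\beta|\eta$ of a number that does not depend on the continuation. It follows that

$$\text{the regrets of any continuation at }x\text{ and at }x'\text{ differ by at most }2|\beta|\eta.\tag{4}$$

Fix a cover for each $c$, with respect to $\nu_c$. The agent stores a word, initially empty. At each time it appends its current label and replaces the result by a representative $\tilde x$ in the cover for $C_t$. It then plays an optimal action for $(C_t,S^i_t,\tilde x)$. Only the index of $\tilde x$ in the cover has to be stored, so the memory is $n_i$.

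An optimal action adds no regret, and each replacement adds at most $2|\beta|\eta$ by (4). Backward induction bounds the total regret by $2|\beta|(H+1)\eta$.

Now start from a pure maximizer of $\alpha R+\beta P$ and replace the agents' policies one at a time. The total loss is at most $|\beta|\epsilon$, where $\epsilon=2N(H+1)\eta$. Let $\mathcal K$ be the polygon of pairs $(R,P)$ attained by mixed policies, and $\mathcal K'$ the polygon attained with memories $n_1,\dots,n_N$. Since $(\alpha,\beta)$ was arbitrary, comparing support functions gives

$$\mathcal K\subseteq\mathcal K'+\{0\}\times[-\epsilon,\epsilon].\qquad\blacksquare$$

## Appendix B: Proof of Theorem 1

Lemma 1 with $\eta=0$, together with (1), gives $m_i(H,0)\le|\Sigma^i|W_i(H)$.

### A. Growth of the Number of Profiles

For a function $\chi$ on $\hat Q$, the *$\chi$-profile* of $x$ is $y\mapsto\chi(q(g,x,y))$. Define $W^\chi_i$ accordingly.

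**Lemma 3.** *Either $W^\chi_i(H)=\Theta(H^k)$ for an integer $k\ge0$, or there are fixed words such that, for every $n$, the $2^n$ words $x^Lx^{z_1}\cdots x^{z_n}x^R$, $z\in\{0,1\}^n$, have distinct $\chi$-profiles given $g^Lg^ng^R$. Here $|x^0|=|x^1|=|g|\ge1$. The case and $k$ are computable.*

*Proof.* The triples $(g,x,x')$ for which $x,x'$ have different $\chi$-profiles form a regular language, since an automaton can guess $y$. Hence so do the pairs $(g,x)$ in which $x$ is lexicographically least among the words with its $\chi$-profile.

Take a DFA for these pairs whose state records the last letter of $x$. Erase $x$ from the transition labels and remove useless states. In the resulting nondeterministic automaton, the accepting runs on $g$ correspond bijectively to the $\chi$-profiles given $g$.

Weber and Seidl [14] prove the following effective alternative for such automata. Either the largest number of accepting runs on a word of length at most $H$ is $\Theta(H^k)$ for an integer $k$, or some state lies on two distinct cycles with the same label. In the second case, the two cycles give $x^0$ and $x^1$. $\blacksquare$

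Taking $\chi$ to be the identity proves the claim about growth rates.

### B. Tests

A *test* is a pair of words $v_0,v_1$ of equal length at least two, with the same first letter. We identify it with the function

$$\Delta(q)=\mathbb 1_F(qv_1)-\mathbb 1_F(qv_0).$$

This function vanishes on both sinks, so it is defined on $\hat Q$. Fix a finite nonempty set $\mathcal T$ of tests that separates every pair of states separated by some test. Put $d=|Q|+1$.

**Lemma 4.** *If no test separates $q$ and $q'$, then $qu=q'u$ in $\hat Q$ for every word $u$ of length $d$.*

*Proof.* Let $\sigma$ be the first letter of $u$. By hypothesis, $\mathbb 1_F(q\sigma v)-\mathbb 1_F(q'\sigma v)$ depends only on $|v|$. Taking $v=\sigma^n$ and using counter-freeness shows that it is constant for $|v|\ge|Q|$. So $\mathbb 1_F(quv)-\mathbb 1_F(q'uv)$ is constant over all $v$. If the constant is zero, then $qu=q'u$ by minimality. Otherwise these states are the two sinks. $\blacksquare$

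Consequently,

$$\text{the profile of }x\text{ is determined by its last }d\text{ letters and the }\Delta\text{-profiles, }\Delta\in\mathcal T,\text{ of the rest.}\tag{5}$$

### C. Devices Used in All Lower Bounds

We analyze our systems through $J=R+P$. The shared state contains a clock, and a process *prints* a word if its labels spell that word.

*Rules.* We may require an agent's action to lie in a nonempty set that depends on the shared state and its local state. A violation incurs a penalty larger than the range of the rest of the payoff. Replacing each violating action by a default permitted one improves the runs that contain a violation and leaves the other runs unchanged. It does not increase memory. In bounding $J$ from above, we may therefore assume that rules are obeyed. Unless we say otherwise, the rule is to play a fixed idle action.

*Forecasts.* Each system first prints a random word whose law does not depend on the policy. Let $q$ be the state it reaches. At the next step, the label is the first letter of a test $\Delta$, and the shared state and actions determine numbers $D,D'\in[-1,1]$. The team receives the reward $-DD'/4$. The shared process then prints the rest of $v_1$ with probability $(1+D)/2$, and the rest of $v_0$ otherwise, and the run ends. It can do so because local labels may depend on the shared state. The expected contribution to $J$ is

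$$B(q)+\tfrac14\bigl(2D\Delta(q)-DD'\bigr),\qquad B(q)=\mathbb 1_F(qv_0)+\tfrac12\Delta(q).\tag{6}$$

The mean of $B(q)$ does not depend on the policy.

*Weights.* Number the letters of each $\Sigma^j$ from zero, and put $\xi^y=\prod_{s}\prod_{j\ne i}\xi_{s,j}^{\,y^j_s}$. For positive $\xi$, the letters are independent under the distribution $\nu_\xi(y)\propto\xi^y$, so the other agents can print a sample from it. Up to a positive factor independent of $x$, the mean of $\Delta(q(g,x,y))$ under $\nu_\xi$ is

$$F^\Delta_x(\xi)=\sum_y\Delta(q(g,x,y))\,\xi^y.\tag{7}$$

Distinct $\Delta$-profiles give distinct polynomials.

### D. The Lower Bound

Let $\ell$ be the largest length of a test in $\mathcal T$. By (1) and (5), there is a word $g$ of length $t\le H-\ell$ for which the tuple $(F^\Delta_x)_{\Delta\in\mathcal T}$ takes $\Omega(W_i(H))$ values. Choose a positive rational $\xi$ at which distinct polynomials among these take distinct values. Let $\theta_\Delta(x)$ be the mean of $\Delta(q(g,x,y))$ under $\nu_\xi$. The vector $(\theta_\Delta(x))_\Delta$ then takes $\Omega(W_i(H))$ values.

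The system prints $g$, a uniform $x$, and $y\sim\nu_\xi$. At time $t$, the local states become blank and the shared state draws $\Delta\in\mathcal T$ uniformly. Agent $i$ then chooses $D=D'$ among the possible values of $\theta_\Delta$. By (6),

$$J=J^\circ-\tfrac14\,\mathbb E\,(D-\theta_\Delta(x))^2,$$

where $J^\circ$ is the value of the truthful policy $D=\theta_\Delta(x)$.

Let $1-\delta$ be the satisfaction probability of the truthful policy. An optimal policy for (MP) has $J\ge J^\circ$, so its components are truthful. The common information before time $t$ is deterministic, so $M_t$ is a function of $x$. It must determine $(\theta_\Delta(x))_\Delta$, and therefore takes $\Omega(W_i(H))$ values. $\blacksquare$

## Appendix C: Proof of Lemma 2

### A. Two Auxiliary Facts

A *transversal* of a family of sets is a set that meets every member.

**Lemma 5.** *Consider $2^{k-1}$ families of nonempty subsets of a finite set, none with a transversal of size at most $k^2$. Then one can choose $k$ sets, from distinct families, each containing a point that lies in none of the others.*

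*Proof.* The case $k=1$ is clear. For the step to $k+1$, choose $k$ such sets with the smallest possible union $V$, and let $y_1,\dots,y_k$ be their private points. At least $2^k-k\ge2^{k-1}$ families are unused. Delete from them all sets that contain some $y_l$. They still have no transversal of size at most $k^2$.

If all remaining sets lay in $V$, induction would give $k$ sets with private points and a smaller union. So some remaining set has a point outside $V$, and we add that set. $\blacksquare$

Call $b\in\mathbb M$ a *factor* of $a$ if $a\in\mathbb Mb\mathbb M$. Elements that are factors of each other form a *$\mathcal J$-class*. For a class $\mathcal C$, let $\mathcal C^+$ be the set of factors of its elements that lie outside $\mathcal C$. This set is closed under taking factors.

Finite monoids are *stable* [16]: if $a,ab\in\mathcal C$ then $a\in ab\mathbb M$, and if $a,ba\in\mathcal C$ then $a\in\mathbb Mba$. This gives a cancellation rule:

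$$a,\ par\in\mathcal C,\quad a'\in a\mathbb M\cap\mathbb Ma,\quad pa'r=par\quad\Longrightarrow\quad a'=a.\tag{8}$$

Indeed, stability provides $p',r'$ with $p'pa=a=arr'$. Then also $p'pa'=a'=a'rr'$, so $a'=p'pa'rr'=p'parr'=a$.

### B. Codes

Fix $g$ and $Y$. For a word $x$ on an interval $I$ of positions and $y\in Y$, write $x_y=h(g|_I,x,y|_I)$, the *product of $x$ against $y$*.

A *code* $\kappa$ assigns a value to each word on each interval, with at most $(2t|Y|)^{O(1)}$ values per interval. It *detects* $Z\subseteq\mathbb M$ if, for words $x,x'$ on the same interval,

$$\kappa(x)=\kappa(x')\ \text{ and }\ x_y\in Z\quad\Longrightarrow\quad x'_y=x_y.$$

Lemma 2 follows once some code detects $\mathbb M$. A tuple of boundedly many codes is a code. By induction on $|\mathcal C^+|$, it therefore suffices to turn a code that detects $\mathcal C^+$ into one that detects $\mathcal C$.

**Lemma 6.** *Suppose there is no lookup pattern and $\kappa$ detects $\mathcal C^+$. There is a code $\kappa^+$ such that, whenever $\kappa^+(x)=\kappa^+(x')$, the domain of $x$ splits into intervals $K$ with the following properties:*

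*(i) $\kappa(x|_K)=\kappa(x'|_K)$;*

*(ii) replacing the single piece $x|_K$ of $x$ by $x'|_K$ preserves every product $x_y$ that lies in $\mathcal C$.*

*Proof.* By Ramsey's theorem, choose $k$ such that every coloring of the triples in $[k]$ with $|\mathbb M|^2$ colors has a monochromatic set of size six.

Fix $x$. For a subinterval $K$ and a word $w$ on $K$ with $\kappa(w)=\kappa(x|_K)$, let $E(K,w)$ be the set of $y$ such that $x_y\in\mathcal C$ and substituting $w$ on $K$ changes $x_y$. Call $K$ *light* if the nonempty sets $E(K,w)$ have a transversal $Y_K$ of size at most $k^2$, and *heavy* otherwise.

We claim that there are no $2^{k-1}$ disjoint heavy intervals. Otherwise, Lemma 5 gives intervals $K_1<\dots<K_k$, words $w_l$ and elements $y_l\in Y$ such that $y_l\in E(K_{l'},w_{l'})$ exactly when $l=l'$. Let $t_l$ be the left end of $K_l$. Color each triple $\alpha<\beta<\gamma$ by two products of $x$: the one on $[t_\alpha,t_\beta)$ against $y_\gamma$, and the one on $[t_\beta,t_\gamma)$ against $y_\alpha$.

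Renumber a monochromatic set as $1,\dots,6$, with color $(e,f)$. Splitting $[t_1,t_3)$ at $t_2$ shows $e^2=e$, and splitting $[t_2,t_4)$ at $t_3$ shows $f^2=f$. Let $x^0$ be the restriction of $x$ to $[t_2,t_5)$, and obtain $x^1$ from it by substituting $w_3$ on $K_3$.

Against $y_6$, the product of $x^0$ is $e$. The product of $x^1$ is $ee'e$, where $e'$ is its product on $[t_3,t_4)$. As $e$ is a factor of $x_{y_6}\in\mathcal C$, there are two cases.

- If $e\in\mathcal C^+$, the product on $K_3$ lies in $\mathcal C^+$. It is detected by $\kappa$, so $e'=e$.
- If $e\in\mathcal C$, then (8) gives $ee'e=e$, because the substitution preserves $x_{y_6}$.

So both words have product $e$ against $y_6$. In the same way, both have product $f$ against $y_1$.

Against $y_3$, the products on $[t_1,t_2)$ and $[t_5,t_6)$ are $e$ and $f$. Since the substitution changes $x_{y_3}$, we have $e\,x^0_{y_3}f\ne e\,x^1_{y_3}f$. The restrictions of $y_6,y_3,y_1$ to $[t_2,t_5)$ thus complete a lookup pattern, which proves the claim.

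Now repeatedly cut off the shortest heavy prefix of the remaining domain of $x$. Each such prefix is a light or empty interval followed by one position. When no heavy prefix remains, the rest is light or empty. This gives at most $2^k$ pieces.

Let $\kappa^+(x)$ record this partition and the letters at the single positions. For each light piece $K$, let it also record $\kappa(x|_K)$, the set $Y_K$, and the products of $x|_K$ against $Y_K$. This is a code.

If $\kappa^+(x)=\kappa^+(x')$, then (i) is immediate, and so is (ii) at single positions. For a light piece, $E(K,x'|_K)$ misses the transversal $Y_K$ and is therefore empty. This is (ii). $\blacksquare$

### C. Completing the Induction

Let $\kappa_0$ detect $\mathcal C^+$. By (i), so does $\kappa_1=\kappa_0^+$, since all pieces of a product in $\mathcal C^+$ lie in $\mathcal C^+$. We first show that

$$\kappa_1(x)=\kappa_1(x')\ \text{ and }\ x_y\in\mathcal C\quad\Longrightarrow\quad x'_y\in x_y\mathbb M\cap\mathbb Mx_y.\tag{9}$$

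Let $a_1,\dots,a_r$ and $a'_1,\dots,a'_r$ be the products of the pieces of $x$ and $x'$ against $y$. Let $l$ be least with $a_1\cdots a_l\in\mathcal C$. For $j<l$ we have $a_j\in\mathcal C^+$, so $a'_j=a_j$. By (ii), the element $u=a'_1\cdots a'_l$ satisfies $ua_{l+1}\cdots a_r=x_y$.

If $u\in\mathcal C^+$, then $a'_l\in\mathcal C^+$, so $a_l=a'_l$ and $u\in\mathcal C$, a contradiction. Hence $u\in\mathcal C$. Stability gives $u\in x_y\mathbb M$, and so $x'_y\in x_y\mathbb M$. The other inclusion is symmetric.

Finally, let $\kappa_2=\kappa_1^+$. Suppose $\kappa_2(x)=\kappa_2(x')$ and $x_y\in\mathcal C$, and write $a_l,a'_l$ for the products of the new pieces. If $a_l\in\mathcal C^+$, then $a'_l=a_l$ by (i). If $a_l\in\mathcal C$, then (i) and (9) give $a'_l\in a_l\mathbb M\cap\mathbb Ma_l$, and (ii) and (8) give $a'_l=a_l$. Thus $x'_y=x_y$, and $\kappa_2$ detects $\mathcal C$. $\blacksquare$

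## Appendix D: Proof of Theorem 2

*(a)* Fix $g$ of length $t\le H+1$ and a distribution $\nu$. Let $X$ be a maximal set of words whose profiles pairwise disagree with probability greater than $\eta$. Then $X$ is an $\eta$-cover, and $|X|\le|\Sigma^i|^t$.

Draw $n=\lfloor2t\ln|\Sigma^i|/\eta\rfloor+1$ samples from $\nu$. Two given members of $X$ have the same profile on all samples with probability at most $\exp(-\eta n)<|X|^{-2}$. Some sample therefore separates all pairs, and Lemma 2 gives $|X|\le(2tn)^C$. Apply Lemma 1 with $\eta=\epsilon/(2N(H+1))$.

*(b)* The upper bound follows from Theorem 1. For the lower bound, choose a state on which the two maps in the last line of (2) differ, and call its images $q^0\ne q^1$. Both images are fixed by $f$, so they remain distinct after arbitrarily long words. By Lemma 4, some test has $\Delta(q^0)\ne\Delta(q^1)$.

The system prints a fixed prefix leading to the chosen state. It then prints blocks $0,\dots,n+1$, each with shared word $g$, where $n=\Theta(H)$ and $n\le H$.

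- Agent $i$ prints $x^{z_l}$ in block $l\in[n]$, for independent uniform bits $z_l$, and $x^0$ in the other blocks. Its local state holds only the current bit and is blank after block $n$.
- Every other agent draws its own uniform seed in $[n]$. It prints its component of $y^-$ before that block, of $y^*$ in that block, and of $y^+$ afterwards.

The seeds coincide with probability $n^{2-N}$. If they all equal $p$, the state reached is $q^{z_p}$.

At the last step of block $n+1$, a rule makes the other agents report their seeds. If the seeds coincide, agent $i$ then chooses $D=D'\in\{\Delta(q^0),\Delta(q^1)\}$. Otherwise $D=D'=0$. Let $\mathrm{err}$ be the probability that $D\ne\Delta(q^{z_p})$, given that the seeds coincide. Since $\Delta$ is integer-valued, (6) gives

$$J\le J^\circ-\tfrac14n^{2-N}\,\mathrm{err},$$

where $J^\circ$ is the value of the error-free policy.

Let $1-\delta$ be the satisfaction probability of that policy. An $\epsilon$-optimal policy has $J\ge J^\circ-2\epsilon\ge J^\circ-n^{2-N}/16$. One of its components therefore yields $\mathrm{err}\le1/4$.

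In that component, the memory $M$ at the forecast is a function of $z$, and the guess of $z_p$ is a function of $(M,p)$. Let $h_2$ denote binary entropy. By Fano's inequality and concavity, the conditional entropy of $z$ given $M$ is at most $n\,h_2(1/4)<0.82\,n$ bits. Hence $M$ takes at least $2^{0.18n}$ values. $\blacksquare$

## Appendix E: Proof of Theorem 3

### A. Upper Bounds

Every point of the polygon $\mathcal K$ is dominated by a mixture of two pure policies. These can be guessed and evaluated in exponential time, so both problems are in NEXP.

Now suppose that every $W_i$ is polynomial (for Plan), or that there is no pattern (for GapPlan). By Lemma 1 and Appendix D, it suffices to decide whether the polygon $\mathcal K'$ for a polynomial memory bound meets the quadrant $R\ge\rho$, $P\ge1-\delta-\epsilon$. For Plan we take $\epsilon=0$.

A pure policy with bounded memory assigns to each common history a table for each agent. The table maps memory and local state to an action and a new memory. We maximize $\alpha R+\beta P$ by depth-first recursion over common histories, enumerating the tables at each node. The recursion carries the unnormalized joint law of the local states, the memories and the DFA state. Since $N$ is fixed, this law has polynomially many entries, each with polynomially many bits. The maximum is thus computable in polynomial space.

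The vertices of $\mathcal K'$ have polynomial bit length. If $\mathcal K'$ misses the quadrant, it is strictly separated from it by a line parallel to an axis or to an edge of $\mathcal K'$. It therefore suffices to try all nonnegative integers $\alpha,\beta$ of polynomial bit length.

### B. PSPACE-Hardness

Every PSPACE language has a public-coin interactive proof with perfect completeness and soundness $1/2$ [20]. Agent 1 plays the prover, and the shared state tosses the coins. Agent 1 then announces the auxiliary variables of a Cook–Levin 3-CNF formula, with $s$ clauses, which states that the verifier accepts.

Agent 2 is idle. Its local state draws a uniform clause and records the relevant bits as they appear. The reward is $-1$ if that clause is false. The optimal reward is $0$ on yes-instances and at most $-1/(2s)$ on no-instances. With $\delta=1$, this proves hardness of both problems for every $\varphi$.

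### C. Encodings

An *encoding* of $n$ bits with padding $\ell\ge1$ consists of a shared word $g$, a test $\Delta$, words

$$x_z=x^Lx^{z_1}\cdots x^{z_n}(x^0)^\ell x^R,\qquad z\in\{0,1\}^n,$$

and a set $\Gamma$ of seeds. Each seed $p$ specifies a distribution $\nu_p$ on $y$ under which all letters of all agents are independent. Let $\theta_p(z)$ be the mean of $\Delta(q(g,x_z,y))$ under $\nu_p$, and define

$$\gamma=\min_{z\ne z'}\ \tfrac14|\Gamma|^{1-N}\sum_{p\in\Gamma}\bigl(\theta_p(z)-\theta_p(z')\bigr)^2\le1.$$

If agent $i$ has a lookup pattern, the words in Appendix D, with $\ell$ final blocks, give an encoding with $\Gamma=[n]$ and $\gamma\ge n^{1-N}/4$.

If $W_i$ is exponential, we obtain an encoding with $\gamma>0$ as follows. By (5), some $W^\Delta_i$ is not polynomially bounded. Lemma 3 then gives words $x_z$ whose polynomials (7) are distinct. By tracking the DFA state and the part of the current letter already read, the difference of any two of these polynomials can be written as

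$$\alpha^{\top}A_1(\xi_1)\cdots A_r(\xi_r)\,\beta,$$

with constant vectors $\alpha,\beta$ and matrices $A_j$ of bounded size and degree. Here $\xi_1,\dots,\xi_r$ are the variables in time order.

By [19, Lemma 3.5 and Theorem 3.6], one can compute in time $\mathrm{poly}(r)$ a set of points such that every nonzero polynomial of this form is nonzero at one of them. These points are values of univariate polynomials with nonnegative integer coefficients, so they can be taken to have positive integer coordinates. We use them as seeds, with the distributions $\nu_\xi$.

In both cases, the encoding is computable in time $\mathrm{poly}(n,\ell)$.

### D. The Reduction from NEXP

Every NEXP language has a polynomial-time verifier of the following kind [21], [22, Chapter 11]. From $n=\mathrm{poly}$ random bits $z$, it computes a constant number $k$ of addresses $\mathrm{ad}_1(z),\dots,\mathrm{ad}_k(z)$. It reads these bits of a proof and decides. On yes-instances, some proof is always accepted. On no-instances, every proof is rejected with probability at least $1/2$. By padding, we may assume that addresses have $n$ bits.

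Call agent $i$ the *holder* and one other agent the *auditor*. The holder prints $x_z$ for a uniform $z$, keeping only the current bit in its local state. Every other agent draws its own uniform seed and prints its letters accordingly. The following dialogue takes place during the padding, whose length $\ell$ is chosen to fit it. Long strings are announced one bit per step.

1. The holder's local state draws and keeps a uniform $w\in\{0,1\}^k$. The holder announces $a\in\{0,1\}^k$.
2. The shared state tosses a fair coin $o$. The holder's local state draws and keeps a uniform $l\in[k]$. The holder announces $u\in\{0,1\}^n$.
3. The auditor announces a guess $G$ of the target $Z$, where $Z=w$ if $o=0$ and $Z=(a\oplus w)_l$ if $o=1$.
4. The holder announces $z'\in\{0,1\}^n$, and then the auxiliary variables of a 3-CNF formula $\psi$.

The formula $\psi$, with $s$ clauses, is a Cook–Levin encoding of the following condition. If $o=0$, then $u=z'$. If $o=1$, then $u=\mathrm{ad}_l(z')$ and the verifier with random bits $z'$ accepts the answers $a\oplus w$.

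At the start, the auditor's local state draws a uniform clause of $\psi$, and it records the public bits of that clause as they appear. A false clause costs $s$, and a wrong guess costs $s+4$. The reward function can evaluate both, because it also sees $w$ and $l$, and the shared state keeps $a$ and $o$.

While $z'$ is announced, the auditor's local process simulates two independent runs of the DFA on $(g,x_{z'},y')$, with $y'\sim\nu_p$ for its own seed $p$. It handles one block per step and absorbs the fixed prefix and suffix into the first and last steps. It needs to store only two DFA states for this.

The system ends with a forecast. By rule, the agents other than the holder report their seeds, and the auditor reports the values of $\Delta$ at its two simulated states. These values serve as $D,D'$ if the seeds coincide. Otherwise $D=D'=0$. The whole system has polynomial size.

Let $R^\circ,P^\circ$ be the reward and satisfaction probability that result when $z'=z$ and no cost is incurred. They are computable in polynomial time, by following three DFA states block by block for each tuple of seeds. Set $\rho=R^\circ$, $1-\delta=P^\circ$ and $J^\circ=R^\circ+P^\circ$.

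*Yes-instances.* Fix a correct proof. The holder chooses $a$ so that $a\oplus w$ lists the queried proof bits. It announces $u=z$ if $o=0$ and $u=\mathrm{ad}_l(z)$ if $o=1$. It then announces $z'=z$ and satisfying auxiliary values. In both cases the auditor computes the target from $a$, $u$ and the proof. The team attains $(R^\circ,P^\circ)$.

*No-instances.* Let $\pi$ be a pure policy that obeys the rules, and put $\lambda=\Pr_\pi(G\ne Z)$. We first show that the auditor gains nothing by using its guess to reveal private information.

By (3), $G$ and $Z$ are independent given the common history $c$ at step 3. Let $G^\circ(c)$ be a most likely value of $G$ given $c$. Then $\Pr(G=Z\mid c)\le\Pr(G=G^\circ\mid c)$, and hence

$$\Pr(G\ne G^\circ)\le\lambda,\qquad\Pr(G^\circ\ne Z)\le2\lambda.$$

Let $\pi^\circ$ be $\pi$ with the guess replaced by $G^\circ$. Let $V$ be the payoff of a run without the guessing cost. Its range is at most $s+2$, and the two policies produce the same run unless $G\ne G^\circ$. Therefore

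$$J(\pi)=\mathbb E_\pi V-(s+4)\lambda\le\mathbb E_{\pi^\circ}V-2\lambda\le\mathbb E_{\pi^\circ}V-\Pr(G^\circ\ne Z).\tag{10}$$

Under $\pi^\circ$, the dialogue is a function of $(z,w,o,l)$. It is thus independent of the seeds, the clause and all other noise of the other agents. Given the dialogue, $z$, and a common seed $p$, the variables $\Delta(q),D,D'$ are independent, with means $\theta_p(z),\theta_p(z'),\theta_p(z')$. The second term of (6) then has mean

$$\tfrac14\Bigl(\theta_p(z)^2-\bigl(\theta_p(z)-\theta_p(z')\bigr)^2\Bigr).$$

Also, a false $\psi$ has expected cost at least one. Hence

$$\mathbb E_{\pi^\circ}V\le J^\circ-\gamma\Pr(z'\ne z)-\Pr(\psi\text{ is false}).\tag{11}$$

Let $\mathcal B$ be the event, under $\pi^\circ$, that $z'\ne z$, or $\psi$ is false, or $G^\circ\ne Z$. By (10) and (11), $J(\pi)\le J^\circ-\gamma\Pr(\mathcal B)$.

It remains to bound $\Pr(\mathcal B)$ from below. The guess is a function $G^\circ(a,o,u)$, which we extend arbitrarily to unreachable arguments. For each $a$, regard $G^\circ(a,1,\cdot)$ as a proof. Let $r(z)$ be the fraction of these $2^k$ proofs that the verifier rejects on $z$, so that $\mathbb E\,r(z)\ge1/2$. Fix $z$ and consider the holder's map $w\mapsto a$.

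- Suppose it is not injective. Then $G^\circ(a,0,z)\ne w$ for some $w$ and its image $a$. For this $w$ and $o=0$, the event $\mathcal B$ occurs. So $\Pr(\mathcal B\mid z)\ge2^{-k-1}$.
- Suppose it is bijective, so that $a$ is uniform. If the proof indexed by $a$ is rejected on $z$, then the answers $a\oplus w$ are either rejected or differ from that proof at some query. So $\mathcal B$ occurs for $o=1$ and some $l$, and $\Pr(\mathcal B\mid z)\ge r(z)/(2k)$.

In both cases $\Pr(\mathcal B\mid z)\ge2^{-k-1}r(z)$. Every pure policy, and hence every mixed policy, therefore satisfies

$$R+P\le R^\circ+P^\circ-2^{-k-2}\gamma.$$

If $W_i$ is exponential, then $\gamma>0$, which proves that $\mathrm{Plan}(\varphi)$ is NEXP-hard. If agent $i$ has a lookup pattern, then $\gamma\ge n^{1-N}/4$, and the choice $\epsilon=2^{-k-6}n^{1-N}$ proves that $\mathrm{GapPlan}(\varphi)$ is NEXP-hard. All rewards are polynomially bounded, so after rescaling the same conclusions hold for rewards in $[-1,1]$. $\blacksquare$
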